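# Matching the bound of the best Branch-and-Sandwich tree: a randomized algorithm for regular nonconvex bilevel programs, and why black-box algorithms need randomization

Claude

*Autonomous unpublished manuscript*

**Abstract** The effort that Branch-and-Sandwich spends on a nonconvex bilevel program depends on its branching decisions. We give a randomized algorithm that competes with the best possible decisions on each instance. We assume smooth data and a known exact penalty parameter for the inner problem. The competing trees use a tolerance δ and take their inner upper bounds from nodes satisfying a quantitative constraint qualification, which is automatic for box-constrained inner problems. For every $K$, the algorithm returns a lower bound that is always valid and at most δ below the bound of any such tree with $K$ nodes. Its expected number of single-level subproblems is $K$ times a polynomial in the dimensions and the number of digits used. Their sizes also depend polynomially on $1/\delta$ and the data constants. If $K$ nodes suffice to exclude all misleading leader decisions, the algorithm finds an ε-optimal solution. In a black-box model, every deterministic algorithm needs total subproblem size exponential in the leader's dimension on some instance that one well-chosen node settles. So does every randomized algorithm whose subproblems each involve one leader decision. Linear dependence on $K$ and polynomial dependence on $1/\delta$ are also necessary in this model.

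**Keywords** Bilevel programming · Nonconvex inner problem · Branch and bound · Randomized algorithms · Oracle complexity

## 1 Introduction

In an optimistic bilevel program, a leader selects $x$, a follower solves an optimization problem parametrized by $x$, and the follower's ties are resolved in the leader's favor. We study

$$
F^*=\min_{x,y}\Big\{F(x,y)\ :\ G(x,y)\le 0,\ x\in X,\ y\in\arg\min_{z\in Y}\{f(x,z): g(x,z)\in C\}\Big\}. \tag{1}
$$

Here $X=[0,1]^n$ and $Y=[0,1]^m$. The cone $C$ is a product of copies of $(-\infty,0]$ and $\{0\}$, so inner inequalities and equalities are both allowed. No function is assumed convex. The inner optimal value is denoted by $w(x)$.

Global methods for (1) solve a sequence of single-level problems. Mitsos et al. [15] and Djelassi et al. [9] bound $w$ from above by collecting follower decisions. The Branch-and-Sandwich algorithm of Kleniati and Adjiman [13,14] partitions $X\times Y$ and bounds $w$ on each node by the largest inner objective value at a KKT point. Its convergence analysis [14] addresses finite termination and leaves the choice of branching strategy for further study. Several strategies are compared numerically in [16].

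Worst-case analysis says little about this choice, since even polynomial bilevel programs are $\Sigma_2^p$-hard [5]. We therefore ask a question about individual instances:

> If some small tree proves a strong bound for the instance at hand, can that bound be obtained with comparable effort, without knowing the tree?

The closest earlier work in optimization is that of Turan et al. [18]. For semi-infinite programs they express the best $K$-point discretization as a max–min problem. They note that this problem may be as hard as the original one, and they solve it locally. Their general iteration bounds are exponential in the dimension. Instance-dependent guarantees are available for single-level Lipschitz optimization, where a deterministic method is nearly optimal [3]. We know of no guarantee for (1) that is polynomial in the dimensions and in the size of the best tree or discretization.

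We answer the question under the assumptions of Sect. 2, for trees with tolerance δ, regular nodes and $b$-digit branching points. Below, *cost* means the total size of the subproblems solved.

- **Randomized algorithms can match the best tree.** An expected $O(K(n+m)nb^3)$ subproblems of polynomial size give a valid bound at most δ below the best $K$-node bound (Theorem 1). For $K$-point discretizations, even the cost is polylogarithmic in $1/\delta$ (Corollary 2).
- **Deterministic black-box algorithms cannot.** They need cost $(c/\sqrt\delta)^n$ on instances settled by one node, and hence by a tree with $O(n)$ nodes (Theorem 2).
- **Randomized branching is not enough.** If each subproblem involves at most $r$ leader decisions, a black-box algorithm needs cost of order $(c/\sqrt\delta)^{n/(r+1)}$ on such instances (Theorem 2). The bounding problems of [13–15] have $r=1$.
- **The remaining factors are necessary.** In the black-box model the cost must grow linearly in $K$, and as a power of $1/\delta$ even when $K=n=1$ (Theorems 2 and 3).

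The sampling argument behind the algorithm comes from complexity theory. It appears in the learning algorithm of Bshouty et al. [7] and in Cai's proof that $S_2^p\subseteq ZPP^{NP}$ [8]. A deterministic relative for structured graph problems is given in [10]. That argument requires certificates that can be evaluated directly at a given point. The KKT bound of a node is not of this kind, because it is a statement about all stationary points in the node. Lemma 1 overcomes this difficulty at a price polynomial in $1/\delta$, and Theorem 3 shows that such a price must be paid.

Our deterministic lower bound uses an oracle adversary in the tradition of [4]. The case $r=1$ of the randomized bound is related to the square-root bound of Hazan and Koren [12] for best-response oracles in games. The proof of Theorem 3 borrows hidden paths from lower bounds for local search [1,2,19].

Section 2 fixes the notation and states the algorithm. Section 3 proves its guarantee, and Sect. 4 proves the lower bounds. Section 5 concludes, and the Appendix contains a construction used in Sect. 4.

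## 2 Notation

Norms are Euclidean norms or the associated operator norms. For a closed convex set $S$, we write $\mathrm{proj}_S$ for the projection and $\mathrm{Nor}_S(u)$ for the normal cone at $u$. Constants in $O(\cdot)$ are absolute.

### 2.1 Assumptions

**Assumption 1** Problem (1) is feasible, $F$ and $G$ are continuous, and $f$ and $g$ are twice continuously differentiable. A known $L\ge1$ bounds $|F|$ and the norms of $f$, $g$ and their first two derivatives on $X\times Y$.

**Assumption 2** A number $\kappa\ge1$ is known such that, whenever the inner problem at $x$ is feasible,

$$
p(x,z):=f(x,z)+\kappa\,\mathrm{dist}(g(x,z),C)\ \ge\ w(x)\qquad\text{for all } z\in Y. \tag{2}
$$

Assumption 2 is trivial when $g$ is absent. A suitable κ also exists if the inner constraints, including the bounds, satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible pair. Indeed, Robinson's stability theorem [17] then gives a uniform error bound near the compact set of feasible pairs, and away from that set the violation is bounded below.

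Put $\tilde w(x)=\min_{z\in Y}p(x,z)$. Both $p$ and $\tilde w$ are $2\kappa L$-Lipschitz, and $\tilde w=w$ wherever the inner problem is feasible. In particular, the minimum in (1) is attained.

Let Ω be the compact set of points of $X\times Y$ that satisfy $G\le0$, $g\in C$ and

$$
\nabla_yf+\nabla_yg^{\top}\mu+\nu=0\quad\text{for some }\mu\in\mathrm{Nor}_C(g),\ \|\mu\|\le\kappa,\ \nu\in\mathrm{Nor}_Y(y).
$$

Every inner global minimizer also minimizes $p(x,\cdot)$ over $Y$. By the first-order condition for that problem, Ω contains the feasible set of (1).

### 2.2 Definitions and nomenclature

**Definition 1** (*ε-optimal solution* [15]) A point of $X\times Y$ is $\varepsilon_f$-feasible if $G\le0$, $g\in C$ and $f(x,y)\le w(x)+\varepsilon_f$. It is ε-optimal if in addition $F(x,y)\le F^*+\varepsilon_F$.

Fix a tolerance δ and a number of digits $b$ with

$$
0<\delta\le\tfrac12\min\{1,\varepsilon_f,\varepsilon_F\},\qquad h:=2^{-b}\le\frac{\delta}{4\kappa L\sqrt{n+m}}. \tag{3}
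$$

A *grid point* has all coordinates in $h\mathbb Z$. Let $X_h$ be the set of grid points of $X$. The *cell* of $a\in X_h$ is $Q(a)=\{x\in X:\|x-a\|_\infty\le h/2\}$. By (3), moving $x$ or $z$ to a nearest grid point changes $p$ and $\tilde w$ by at most $\delta/4$.

The outer upper bound obtainable at $x$ is

$$
\bar F(x)=\min_{y\in Y}\{F(x,y): G(x,y)\le0,\ g(x,y)\in C,\ f(x,y)\le w(x)+\varepsilon_f/2\},
$$

where $\min\emptyset=+\infty$.

**Definition 2** (*Node*) A node $k$ is a box $X^{(k)}\times Y^{(k)}\subseteq X\times Y$, possibly degenerate, whose vertices are grid points. At a point $(x,z)$ of the node, a pair $(\mu,\nu)$ is *admissible* if $\nu\in\mathrm{Nor}_{Y^{(k)}}(z)$ and $\mu\in\mathrm{Nor}_C(u)$ for some $u\in C$ with $\|g(x,z)-u\|\le\delta$.

- The point is a *δ-KKT point* if $\|\nabla_yf+\nabla_yg^{\top}\mu+\nu\|\le\delta$ for some admissible pair.
- The *inner upper bound* $\bar f^{(k)}$ is the supremum of $f$ over the δ-KKT points of the node.
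- The node is *regular* if it contains a point with $g\in C$, and $\|\nabla_yg^{\top}\mu+\nu\|\ge\delta\|\mu\|$ at all its points and for all admissible pairs.

Thus $\bar f^{(k)}$ is the bound (RIUB) of [13,14], computed with tolerance δ. Regularity is a quantitative MFCQ on the node. Some condition of this kind is needed for a KKT bound to be valid. If $g$ is absent, every node is regular.

**Definition 3** (*Best bound and conclusive family*) Let $\mathscr N$ be a family of regular nodes. A *survivor* of $\mathscr N$ is a point $(x,y)\in\Omega$ with

$$
f(x,y)\le\bar f^{(k)}+\delta\qquad\text{for all }k\in\mathscr N\text{ with }x\in X^{(k)}.
$$

The *best $K$-node bound* is

$$
\Phi(K)=\max_{|\mathscr N|\le K}\ \inf\{F(x,y):(x,y)\text{ is a survivor of }\mathscr N\}.
$$

The family is *conclusive* if every survivor with $F(x,y)\le F^*+\delta$ satisfies $\bar F(x)\le F(x,y)+\varepsilon_F-\delta$.

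A conclusive family leaves no misleading leader decision: upper bounding at any competitive survivor confirms its value.

*Remark 1* Branch-and-Sandwich obtains its lower bounds by minimizing $F$ over inner KKT points. It excludes such a point only when $f(x,y)$ exceeds the inner upper bound of some node lying above $x$. Consider a run that creates $K$ nodes with grid vertices, takes inner upper bounds from regular nodes, and applies these tests with tolerance δ. It cannot certify a bound above $\Phi(K)$, whatever its branching, selection and list management rules. Definition 3 also admits families that do not come from a tree.

**Definition 4** (*Subproblem and cost*) An *evaluation* at a point consists of the values of $F,G,f,g$ and the first two derivatives of $f,g$ there. A *subproblem* of *size* $s\ge1$ and *width* $r$ is a minimization over an arbitrary set of candidates, such that:

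- each candidate names at most $s$ points of $X\times Y$, with at most $r$ distinct $x$-components;
- its value in $\mathbb R\cup\{+\infty\}$ is determined by the candidate and the evaluations at those points.

The minimum must be attained. The solver returns a minimizer with its evaluations, or reports infeasibility if all values are $+\infty$. Ties are broken by a well-ordering that does not depend on the data. A *black-box algorithm* knows the dimensions, $L$, κ and the tolerances, and accesses the functions only through subproblems. Its *cost* is the sum of their sizes.

The size counts the copies of the model functions in a single-level program. Auxiliary variables, integer variables and logical constraints are unrestricted. The bounding problems of Branch-and-Sandwich have size and width one. The lower bounding problem of [15] grows in size but has width one.

**Definition 5** (*Response*) A response is a map $\pi:X_h\to Y$. Its *cut* is $u_\pi(a)=p(a,\pi(a))+\delta/4$. A *$(D,T)$-family* is a nonempty indexed family of at most $2^D$ responses, such that $\pi(a)$ is computed from $a$ and the index of π with at most $T$ evaluations.

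By (2), every response gives a valid cut:

$$
w(x)\le u_\pi(a)\qquad\text{whenever }x\in Q(a)\text{ and the inner problem at }x\text{ is feasible.} \tag{4}
$$

We now define the family that replaces trees. Set

$$
\rho=\frac{8\kappa^2L^2}{\delta^3},\qquad \Lambda=3\rho L^2,\qquad T_0=\Big\lceil\frac{16\sqrt n\,\Lambda^2}{\delta^2}\Big\rceil,\qquad P=f+\frac\rho2\,\mathrm{dist}(g,C)^2 .
$$

A *seed* is a node $k$ together with a grid point $(x^0,z^0)$ in it. Its *output* at $a\in X^{(k)}\cap X_h$ is the last iterate $z^{T_0}$ of

$$
x^t=x^0+\frac{t}{T_0}(a-x^0),\qquad z^{t+1}=\mathrm{proj}_{Y^{(k)}}\big(z^t-\Lambda^{-1}\nabla_yP(x^t,z^t)\big). \tag{5}
$$

Unrolled gradient steps are a familiar surrogate for an inner problem [11]. Here they only generate cuts, so validity does not depend on their reaching a global minimizer.

An ordered list of $K$ seeds, with repetitions allowed, defines a response: $\pi(a)$ is the output of the first seed with $a\in X^{(k)}$, and $\pi(a)=0$ if there is none. These responses form a $(D,T_0)$-family $\mathscr R_K$, where

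$$
D=3K(n+m)(b+1),\qquad T_0=O(\sqrt n\,\kappa^4L^8\delta^{-8}). \tag{6}
$$

### 2.3 Algorithm

For a level $v$ and a grid point $a$, let

$$
\Omega_v(a)=\{(x,y)\in\Omega: x\in Q(a),\ F(x,y)\le v\},\qquad \tau_v(a)=\min_{\Omega_v(a)}f .
$$

A response π *closes* $a$ if $u_\pi(a)<\tau_v(a)$. Given a set Π of responses, $a$ is *open* if $\Omega_v(a)\ne\emptyset$ and no member of Π closes it. The following procedure samples open points and looks for one response that closes all the samples.

**Procedure** Test$(v)$, for a $(D,T)$-family $\mathscr R$

*Step 0:* Set $\Pi=\emptyset$ and $J=3(D+1)$.

*Step 1:* For $i=1,\dots,J$, draw a fresh uniform vector $\alpha\in[0,1)^{n+1}$ and solve

$$
\min_{a,x,y}\ \mathrm{frac}\Big(\alpha_0+\sum_{j=1}^n\alpha_ja_j/h\Big)\quad\text{s.t.}\quad a\in X_h,\ \ (x,y)\in\Omega_v(a),\ \ f(x,y)\le u_\pi(a)\ \ \forall\pi\in\Pi, \tag{SP}
$$

where frac is the fractional part. If (SP) is infeasible, return *certified*. Otherwise call the optimal grid point $a^i$.

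*Step 2:* For each $i$, compute $\tau_v(a^i)$ and $\tilde w(a^i)$, and solve

$$
\min_{x\in Q(a^i),\,y\in Y}\{F(x,y): G\le0,\ g\in C,\ f(x,y)\le\tilde w(a^i)+3\varepsilon_f/4\}. \tag{UB}
$$

If its value is below $F^{\rm UB}$, update the incumbent and $F^{\rm UB}$.

*Step 3:* Solve

$$
\min_{\pi\in\mathscr R}\ \max_{1\le i\le J}\ \big(u_\pi(a^i)-\tau_v(a^i)\big). \tag{FP}
$$

If the value is nonnegative, return *blocked*. Otherwise add a minimizer to Π and go to Step 1.

**Algorithm 1** Sample-and-Sandwich

*Step 0:* Set $F^{\rm LB}=-L-1$ and $v^+=L$. Set $F^{\rm UB}=\infty$, unless an $\varepsilon_f$-feasible incumbent is supplied. Run Test$(L)$.

*Step 1:* If $v^+-F^{\rm LB}\le\delta$, stop.

*Step 2:* Run Test$(v)$ with $v=(F^{\rm LB}+v^+)/2$. If it is certified, set $F^{\rm LB}=v$; otherwise set $v^+=v$. Go to Step 1.

For $\mathscr R=\mathscr R_K$, problems (SP) and (FP) are single-level mixed-integer programs of polynomial size. The grid coordinates are integer variables, and the iterates are continuous variables linked by (5). The maximum in (FP) is over an explicit list of $J$ terms.

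## 3 Proof of the comparison theorem

Assumptions 1 and 2 hold throughout this section. We first show that responses are at least as strong as nodes, and then that the algorithm competes with every response.

### 3.1 Inner bounding properties

**Lemma 1** *Every regular node $k$ has a seed whose output satisfies $p(a,z^{T_0})\le\bar f^{(k)}+3\delta/4$ for all $a\in X^{(k)}\cap X_h$.*

*Proof* Round a point of the node with $g\in C$ to a nearest grid point $(x^0,z^0)$. It lies in the node, and its violation $\mathrm{dist}(g,C)$ is at most $\delta/2$. With $P_t=P(x^t,z^t)$, we therefore have

$$
P_0\le\bar P:=L+\rho\delta^2/8 .
$$

The gradient of $P$ is $\nabla f+\rho\nabla g^{\top}(g-\mathrm{proj}_Cg)$. The map $u\mapsto u-\mathrm{proj}_Cu$ is nonexpansive and vanishes at $0$. Hence $\nabla P$ is bounded by Λ and is Λ-Lipschitz. Put $\theta=\delta^2/(16\Lambda)$. Replacing $x^t$ by $x^{t+1}$ changes $P$ by at most $\Lambda\sqrt n/T_0\le\theta$.

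Let $d=\|z^{t+1}-z^t\|$ and $\nu=\Lambda(z^t-z^{t+1})-\nabla_yP(x^t,z^t)$. The projection in (5) gives $\nu\in\mathrm{Nor}_{Y^{(k)}}(z^{t+1})$, and

$$
P(x^t,z^{t+1})\le P_t-\Lambda d^2/2,\qquad \|\nabla_yP(x^t,z^{t+1})+\nu\|\le2\Lambda d. \tag{7}
$$

Suppose inductively that $P_t\le\bar P$. Call step $t$ *long* if $2\Lambda d>\delta$, and *short* otherwise. After a long step, (7) gives $P_{t+1}\le P_t-2\theta+\theta=P_t-\theta$.

For a short step, consider the point $(x^t,z^{t+1})$. There

$$
\tfrac\rho2\,\mathrm{dist}(g,C)^2\le\bar P+L\le\tfrac\rho2\delta^2 .
$$

So $(\mu,\nu)$ with $\mu=\rho(g-\mathrm{proj}_Cg)$ is admissible. By (7) the point is a δ-KKT point, and thus $f\le\bar f^{(k)}$ there. Regularity gives $\delta\|\mu\|\le L+\delta\le2L$, so the penalty term is $\|\mu\|^2/(2\rho)\le\delta/4$. Consequently

$$
P_{t+1}\le\bar f^{(k)}+\delta/4+\theta\le\bar f^{(k)}+\delta/2\le\bar P .
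$$

This completes the induction.

Since $P\ge-L$ and $T_0\theta\ge\Lambda>\bar P+L$, some step is short. After the last short step the values $P_t$ decrease, so $P_{T_0}\le\bar f^{(k)}+\delta/2$. Finally, $x^{T_0}=a$ and $p\le P+\kappa^2/(2\rho)\le P+\delta/4$. □

**Lemma 2** *For every family $\mathscr N$ of at most $K$ regular nodes there is $\pi\in\mathscr R_K$ with the following property. If $(x,y)\in\Omega$, $x\in Q(a)$ and $f(x,y)\le u_\pi(a)$, then $(x,y)$ is a survivor of $\mathscr N$. In particular, $\Phi(K)\le F^*$.*

*Proof* If $\mathscr N$ is empty, any response will do. Otherwise list the seeds of Lemma 1 in increasing order of $\bar f^{(k)}$, repeating the last one if necessary. Then $u_\pi(a)\le\bar f^{(k)}+\delta$ for every $k\in\mathscr N$ with $a\in X^{(k)}$. If $x\in Q(a)\cap X^{(k)}$, then $a\in X^{(k)}$, because this box has grid vertices. This proves the property. By (4), an optimal solution of (1) is a survivor. □

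### 3.2 Outer bounding properties

The first estimate in the next proof is a standard property of pairwise independent hashing (cf. [6]). The union bound follows [7,8].

**Lemma 3** *Conditionally on the past, each pass through Steps 1–3 of* Test$(v)$ *either ends the procedure or closes at least half of the open points, with probability at least $1/2$.*

*Proof* The grid points feasible in (SP) form exactly the set $U$ of open points. If $U$ is empty, the procedure ends. Otherwise let $H(a)$ be the objective of (SP). For $a\ne a'$, the difference $H(a)-H(a')$ is uniform modulo 1 and does not involve $\alpha_0$. Thus $H(a)$ and $H(a')$ are independent and uniform. By conditioning on $H(a)=\lambda$ and taking a union bound, we see that each $a\in U$ is the unique minimizer with probability at least

$$
\int_0^{1/|U|}(1-|U|\lambda)\,d\lambda=\frac1{2|U|}.
$$

Call a response *weak* if it closes fewer than half of the points of $U$. A fixed weak response closes a given sample with probability at most $3/4$. The samples are independent. The probability that some weak response closes all of them is therefore at most $2^D(3/4)^{3(D+1)}\le1/2$. Outside this event, Step 3 either ends the procedure or adds a response that is not weak. □

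**Proposition 1** *For any $(D,T)$-family $\mathscr R$ with $D,T\ge1$, Algorithm 1 stops with probability one. It solves $O(Dnb^2)$ subproblems and has cost $O(Dn^2b^3T)$, both in expectation. Whenever it stops:*

*(i) $F^{\rm LB}<F^*$, and the incumbent, if there is one, is $\varepsilon_f$-feasible;*

*(ii) for every $\pi\in\mathscr R$ there are $a\in X_h$ and $(x,y)\in\Omega$ with*

$$
x\in Q(a),\qquad f(x,y)\le u_\pi(a),\qquad F(x,y)\le F^{\rm LB}+\delta,\qquad F^{\rm UB}\le\bar F(x).
$$

*Proof* (i) If $v\ge F^*$, then by (4) a grid point whose cell contains an optimal $x$ always remains open. Hence a certified level is below $F^*$. Every feasible point of (UB) has $f\le w(x)+\delta/4+3\varepsilon_f/4\le w(x)+\varepsilon_f$.

(ii) Since $F^*\le L$, the call Test$(L)$ is blocked. So the final $v^+$ is the level of a blocked call. In the last pass of that call, π fails to close some sample $a$. There is then a point $(x,y)\in\Omega_{v^+}(a)$ with $f(x,y)\le u_\pi(a)$, and $F(x,y)\le v^+\le F^{\rm LB}+\delta$. Problem (UB) was solved for this sample. Since $w(x)+\varepsilon_f/2\le\tilde w(a)+3\varepsilon_f/4$, its value is at most $\bar F(x)$.

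It remains to count. By (3), there are at most $b+1$ calls of Test. We have $|X_h|\le2^{n(b+1)}$, so no open point remains after $n(b+1)+1$ halvings. By Lemma 3, the number $R$ of passes in a call is stochastically dominated by one plus a sum of $n(b+1)+1$ independent geometric variables of mean 2. Hence $\mathbb ER=O(nb)$ and $\mathbb ER^2=O(n^2b^2)$.

A pass solves at most $4J+1$ subproblems. Each (SP) has size at most $1+R(T+1)$, the subproblems of Step 2 have size one, and (FP) has size at most $J(T+1)$. The stated bounds follow. □

We can now prove the main result.

**Theorem 1** *Under Assumptions 1 and 2 and condition (3), Algorithm 1 with $\mathscr R=\mathscr R_K$ stops with probability one. Whenever it stops,*

$$
\Phi(K)-\delta\ \le\ F^{\rm LB}\ <\ F^* .
$$

*If a conclusive family of at most $K$ regular nodes exists, then also $F^{\rm UB}-F^{\rm LB}\le\varepsilon_F$, and the incumbent is ε-optimal. The expected number of subproblems and the expected cost are, respectively,*

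$$
O\big(K(n+m)\,n\,b^3\big)\qquad\text{and}\qquad O\big(K(n+m)\,n^2b^4\,T_0\big). \tag{8}
$$

*Proof* Let $\mathscr N$ be a family of at most $K$ regular nodes. Apply Proposition 1(ii) to the response given by Lemma 2. We obtain a survivor of $\mathscr N$ with $F(x,y)\le F^{\rm LB}+\delta$ and $F^{\rm UB}\le\bar F(x)$. As $\mathscr N$ is arbitrary, $\Phi(K)\le F^{\rm LB}+\delta$.

This survivor has $F(x,y)<F^*+\delta$. If $\mathscr N$ is conclusive, it follows that

$$
F^{\rm UB}\le F(x,y)+\varepsilon_F-\delta\le F^{\rm LB}+\varepsilon_F .
$$

The other claims follow from Proposition 1 and (6). □

The value of $K$ need not be known.

**Corollary 1** *Run Algorithm 1 for $K=1,2,4,\dots$, keeping the incumbent, until $F^{\rm UB}-F^{\rm LB}\le\varepsilon_F$. This process stops with probability one and returns an ε-optimal solution. Its total effort satisfies (8) for every $K\ge1$ such that either*

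*(i) a conclusive family of at most $K$ regular nodes exists, or*

*(ii) the initial incumbent has value at most $\Phi(K)+\varepsilon_F-\delta$.*

*Proof* In both cases Theorem 1 forces termination by the first power of two that is at least $K$, and the bounds (8) sum geometrically.

For termination in general, let $K\ge|X_h|$. Use the singleton seeds $\{a\}\times\{z_a\}$, where $z_a$ is a grid point nearest to a minimizer of $p(a,\cdot)$. The resulting response has $u_\pi(a)\le\tilde w(a)+\delta/2$. The point given by Proposition 1(ii) then satisfies $f(x,y)\le w(x)+3\delta/4\le w(x)+\varepsilon_f/2$. Hence $F^{\rm UB}\le\bar F(x)\le F(x,y)\le F^{\rm LB}+\delta$. □

Case (ii) covers a situation reported in [14, Sect. 5], where an optimal point is found early and most of the work goes into the lower bound. For discretization bounds, the factor $T_0$ disappears.

**Corollary 2** *For every $K$, Algorithm 1 with a suitable family returns a valid bound that satisfies, simultaneously for all $z_1,\dots,z_K\in Y$,*

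$$
F^{\rm LB}+\delta\ \ge\ \inf\{F(x,y):(x,y)\in\Omega,\ f(x,y)\le f(x,z_k)+\delta\text{ for all }k\text{ with }g(x,z_k)\in C\}.
$$

*It solves $O(Kmnb^3)$ subproblems at cost $O(K^2mn^2b^4)$, both in expectation.*

*Proof* Index the responses by $K$ grid points of $Y$, and let $\pi(a)$ be the first of them that minimizes $p(a,\cdot)$ among the $K$. Then $D=Km(b+1)$ and $T=K$. Rounding $z_1,\dots,z_K$ gives a response with $u_\pi(a)\le p(x,z_k)+3\delta/4$ for all $k$ and all $x\in Q(a)$. Apply Proposition 1. □

## 4 Proof of the lower bounds

This section concerns black-box algorithms that stop by reporting a lower bound. A randomized algorithm is a random choice of a deterministic one. We call it *sound* if, on every instance, it reports a bound above $F^*$ with probability at most $1/4$. It *needs cost $S$* on an instance if the probability that it reports a positive bound at cost below $S$ is less than $1/2$.

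In all instances below, $G$ and $g$ are absent and $L=\kappa=1$. The outer objective is $F=y_0$, where $y_0$ is the first inner variable. The inner objective is $y_0$ times a function of the other variables. A KKT point with $f<0$ therefore has $y_0=1$. Together with Lemma 2 and $\bar F\le1$, this gives the following criterion.

**(C)** If the sets $X^{(k)}$, $k\in\mathscr N$, cover $X$ and every $\bar f^{(k)}<-\delta$, then all survivors have $F=1$. Hence $F^*=1$ and $\mathscr N$ is conclusive.

**Lemma 4** *Suppose that the runs of a deterministic algorithm on two instances first differ in the answer to the $t$-th subproblem. Then a candidate returned for that subproblem, in at least one of the runs, names a point where the evaluations of the two instances differ.*

*Proof* Otherwise each returned candidate has the same finite value in both instances. The subproblem is then feasible in both, and both returned candidates are optimal in both. The tie-breaking rule makes them equal, and their evaluations agree. □

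### 4.1 Determinism, width and the number of nodes

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $\delta\le c^2$, the following statements hold for $m=n+1$ and some $N\ge\max\{2,c/\sqrt\delta\}^n$. Each refers to an instance with $F^*=1$.*

*(i) Every sound deterministic algorithm needs cost $N$ on some instance with a conclusive family of one node.*

*(ii) Every sound randomized algorithm whose subproblems have width at most $r$ needs cost $N^{1/(r+1)}/16$ on some instance with a conclusive family of one node.*

*(iii) Every sound randomized algorithm needs cost $N/8$ on some instance with a conclusive family of $N$ nodes.*

*In (i) and (ii), the node can be reached from the root by $2n+1$ branchings.*

*Proof* **The instances.** Let $\chi:\mathbb R^n\to[0,1]$ be smooth and radial, with $\chi(u)=1$ for $\|u\|\le1/8$ and $\chi(u)=0$ for $\|u\|\ge1/4$. For a fixed radial profile, its first two derivatives are bounded independently of $n$.

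Let ℓ be the largest power of two not exceeding $2c/\sqrt\delta$. Divide $[0,1]^n$ into $N=\ell^n$ equal cubes with centers $o_i$, and put $\chi_i(u)=\chi(\ell(u-o_i))$. These functions have disjoint supports. For $A\in\{0,1\}^{N\times N}$, $y=(y_0,z)$ and $\sigma=8\delta$, define

$$
f_A(x,y)=\sigma y_0\Big[1-2\sum_j\chi_j(z)+2\sum_{i,j}(1-A_{ij})\chi_i(x)\chi_j(z)\Big]. \tag{9}
$$

The bracket lies in $[-1,1]$, and the first two derivatives of $f_A$ are $O(\sigma\ell^2)$. For small $c$, Assumption 1 thus holds with $L=1$. Moreover, the centers are grid points, and $\chi_j=1$ on $B_j=o_j+[-h,h]^n$.

Three types of matrix will be used.

- If row $i$ is zero, then $f_A(o_i,y)=\sigma y_0$, so $F^*=0$.
- If column $j$ consists of ones, then $f_A\le-4\delta$ on the node $X\times[\frac12,1]\times B_j$. By (C), this node is conclusive and $F^*=1$. It is reached by $2n+1$ branchings.
- If every row $i$ has a one, say in column $j(i)$, then (C) applies to the $N$ nodes formed by cube $i$ and $[\frac12,1]\times B_{j(i)}$.

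An evaluation depends on $A_{ij}$ only if $x\in\operatorname{supp}\chi_i$ and $z\in\operatorname{supp}\chi_j$. A candidate that names such a point *reads* entry $(i,j)$. A run reads the entries that its returned candidates read, and their number is at most its cost.

**Part (i).** We maintain a set of fixed entries, initially empty. When a subproblem is posed, consider all matrices consistent with these entries. If it is infeasible for all of them, answer accordingly. Otherwise choose a matrix giving the least optimal value and, subject to that, the earliest returned candidate. Fix the entries read by this candidate. Every matrix that remains consistent gives the candidate the same value and has no better candidate. All these matrices therefore give the same answer.

While the cost is below $N$, some row and some column contain no fixed entry. The run is then shared by a matrix with a zero row and by a matrix with a column of ones. Soundness on the first prevents a positive report on the second.

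**A common step for (ii) and (iii).** Let $S$ be the claimed cost, and truncate every run before its cost reaches $S$. We will couple a random instance of the required type with a random instance having $F^*=0$. If the claim failed, a positive bound would be reported with probability at least $1/2$ on the first and at most $1/4$ on the second. It thus suffices to show that, for each deterministic algorithm, the two truncated runs differ with probability less than $1/4$.

**Part (ii).** Let the entries of $A$ be independent, each equal to one with probability $q=N^{-1/(r+1)}$. Choose $i$ and $j$ uniformly and independently of $A$. Obtain $A^{\rm row}$ from $A$ by setting row $i$ to zero, and $A^{\rm col}$ by setting column $j$ to one.

The run on $A$ reads row $i$ with probability less than $S/N$. Given $i$, that row of $A$ is independent of $A^{\rm row}$. So the run on $A^{\rm row}$ reads a changed entry with probability less than $Sq$. By Lemma 4, these two runs differ with probability less than $S/N+Sq$.

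The run on $A$ reads column $j$ with probability less than $S/N$. Let $E$ be the event that it does not read this column and yet differs from the run on $A^{\rm col}$. We claim that

$$
\Pr(E)\le Sq^{-r}/N. \tag{10}
$$

For a set $I$ of rows in which column $j$ of $A$ is zero, let $A^I$ be obtained by placing ones in $I\times\{j\}$. On $E$, let $t$ be the first step at which the run on some $A^I$ departs from the run on $A$. Choose $I$ minimal among the sets that cause a departure at step $t$.

By Lemma 4, the candidate ξ returned for $A^I$ at step $t$ reads an entry of $I\times\{j\}$. Let $I'\times\{j\}$ be the set of such entries that it reads. Then ξ has the same value for $A^{I'}$ as for $A^I$. The candidate returned for $A$, if there is one, has the same value for all three matrices. Thus ξ is still feasible and preferred to it for $A^{I'}$, and the run on $A^{I'}$ also departs at step $t$. Minimality gives $I'=I$.

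Every pair $(A,j)\in E$ can therefore be recovered from the following data:

- the matrix $B=A^I$;
- one of fewer than $S$ pairs $(t,j)$ such that step $t$ of the run on $B$ reads column $j$;
- a subset $I$ of the at most $r$ rows read at that step.

The probability of the matrix $A$ is $((1-q)/q)^{|I|}$ times that of $B$. The sum of this factor over the subsets $I$ is at most $(1+(1-q)/q)^r=q^{-r}$. Each value of $j$ has probability $1/N$, so summing over $B$ and $(t,j)$ proves (10).

Altogether, the runs on $A^{\rm row}$ and $A^{\rm col}$ differ with probability less than

$$
S\,(2/N+q+q^{-r}/N)\le4Sq=1/4 .
$$

**Part (iii).** Let $A$ have a single one in each row, at independent uniform positions. Obtain $A'$ by deleting the one in a uniform row $i$. The run on $A$ reads row $i$ with probability less than $S/N$. Given $A'$, the deleted position is uniform in its row, so the run on $A'$ reads it with probability less than $S/N$. By Lemma 4, the runs differ with probability less than $2S/N=1/4$. □

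*Remark 2* Fix a small δ and take the smallest $b$ allowed by (3). On the instances of part (i), Corollary 1 has expected cost $O(n^{7/2}\log^4(n+1))$, while every sound deterministic algorithm needs cost $2^n$ on one of them. By part (ii), polynomial cost requires width $\Omega(n/\log n)$. In particular, no black-box branching or selection rule based on the subproblems of Branch-and-Sandwich can achieve it, even with randomization or strong branching.

A tree can also terminate because it happens to branch around an optimal point. The next result shows that this cannot be imitated, so some condition such as (i) or (ii) of Corollary 1 is needed to recover a solution.

**Proposition 2** *In the setting of Theorem 2, let $\varepsilon_f=2\delta$ and $\varepsilon_F=1/2$. For every algorithm and every $S>0$ there is an instance on which it returns an ε-optimal point at cost below $S$ with probability at most $(2S+1)/N$. On this instance the root bound is exact, and $2n$ branchings produce a node in which every point of Ω is optimal.*

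*Proof* Use $A$ and $A'$ from part (iii). For $A'$ we have $F^*=0=\min_\Omega F$, and $f_{A'}=\sigma y_0$ on $B_i\times Y$. This proves the last sentence.

If $x\notin\operatorname{supp}\chi_i$, then $w(x)=-\sigma$, and $\varepsilon_f$-feasibility forces $y_0\ge3/4$. An ε-optimal point must therefore have $x\in\operatorname{supp}\chi_i$. The output for $A$ has this property with probability at most $1/N$. The truncated runs on $A$ and $A'$ differ with probability at most $2S/N$. Averaging over $A'$ finishes the proof. □

### 4.2 Dependence on the tolerance

The best discretization can be matched at cost polylogarithmic in $1/\delta$. We now show that this is impossible for the KKT bound of a node. The following lemma is proved in the Appendix.

**Lemma 5** *There is an absolute constant $c_1\in(0,\frac12]$ with the following property. For every integer $\ell\ge4$ there is a finitely supported random triple $(\varphi^+,\varphi^0,\varphi^-)$ of $C^2$ functions on $Z=[0,1]^2$ such that:*

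*(a) each function is at most $2\ell+1$, and its value, gradient and Hessian are $O(\ell)$, $O(\ell^3)$ and $O(\ell^5)$;*

*(b) $\varphi^+\ge0$;*

*(c) $\varphi^-(\zeta)\le-1/4$ whenever $\mathrm{dist}(-\nabla\varphi^-(\zeta),\mathrm{Nor}_Z(\zeta))\le c_1/\ell$;*

*(d) for each sign and each fixed ζ, conditionally on $\varphi^\pm$, the functions $\varphi^0$ and $\varphi^\pm$ agree to second order at ζ with probability at least $1-8/\ell$.*

**Theorem 3** *There is an absolute constant $c>0$ such that, for all sufficiently small δ, every sound randomized algorithm needs cost $c\,\delta^{-1/6}$ on some instance with $n=1$, $m=4$, $F^*=1$ and a conclusive family of one node.*

*Proof* Let ℓ be a power of two. Define $o_i$, $\chi_i$ and $B_i$ as before, with $n=1$. Put $\tilde\chi_i(x)=\chi(2\ell(x-o_i))$, so that $\chi_i=1$ on the support of $\tilde\chi_i$. Given functions $\varphi_{ij}$ from Lemma 5, and writing $y=(y_0,z,\zeta)$, set

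$$
f(x,y)=\sigma y_0\Big[\sum_{i,j=1}^{\ell}\chi_i(x)\chi_j(z)\varphi_{ij}(\zeta)-3\ell\Big(1-\sum_{i=1}^{\ell}\tilde\chi_i(x)\Big)\Big].
$$

By (a), Assumption 1 holds with $L=1$ if $\sigma=c_2\ell^{-5}$ for a small absolute constant $c_2$. Take ℓ to be the largest power of two with $\delta\le c_1\sigma/(2\ell)$. Then ℓ is of order $\delta^{-1/6}$, and $\delta\le\sigma/16$.

If row $i$ consists of functions $\varphi^+$, then $f(o_i,\cdot)\ge0$ by (b). The choice $y_0=0$ is then optimal for the follower, and $F^*=0$.

Suppose that column $j$ consists of functions $\varphi^-$. Consider a δ-KKT point of the node $X\times[\frac12,1]\times B_j\times Z$.

- If some $\tilde\chi_i(x)>0$, then $\nabla_\zeta f=\sigma y_0\nabla\varphi_{ij}$. Since $\delta/(\sigma y_0)\le c_1/\ell$, property (c) shows that the bracket is at most $-1/4$.
- Otherwise the bracket is at most $2\ell+1-3\ell\le-1$.

Thus the inner upper bound of the node is at most $-\sigma/8<-\delta$, and (C) applies.

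Now draw independent triples for all $(i,j)$, and let $\mathcal I^0$ be the instance that uses $\varphi^0$ everywhere. Obtain $\mathcal I^-$ by switching a uniform column to $\varphi^-$, and $\mathcal I^+$ by switching a uniform row to $\varphi^+$. Fix a deterministic algorithm and truncate it before cost $S$.

Its run on $\mathcal I^0$ reads the chosen column with probability less than $S/\ell$. Next, condition on the chosen column and on all the functions used in $\mathcal I^-$. This determines the run on $\mathcal I^-$. By (d), that run names a point where the evaluations of $\mathcal I^-$ and $\mathcal I^0$ differ with probability less than $8S/\ell$. By Lemma 4, the two runs differ with probability less than $9S/\ell$.

The same argument applies to $\mathcal I^+$. For $S=\ell/72$, the runs on $\mathcal I^-$ and $\mathcal I^+$ therefore differ with probability less than $1/4$. The common step in the proof of Theorem 2 gives the result. □

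## 5 Conclusions

Under Assumptions 1 and 2, any bound that $K$ regular Branch-and-Sandwich nodes prove with tolerance δ can be certified, up to δ, with an expected number of single-level subproblems linear in $K$ and polynomial in $n$, $m$ and $b$. Randomness affects the effort but never the validity of the bound. The algorithm samples unresolved leader decisions and fits a cut to many of them at once. In the black-box model, both randomization and subproblems with many leader decisions are necessary for polynomial cost.

These results are theoretical, and we report no computations. The certificate produced is a list of cuts rather than a tree, and the subproblems are nonconvex mixed-integer programs. The factor $T_0$ is far too large for direct use. The best exponent of $1/\delta$ lies between $1/6$ and $8$ and remains open. Finally, the lower bounds do not cover methods that exploit the algebraic expressions of the functions.

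## 6 Appendix: Proof of Lemma 5

We work on the rectangle $[0,\ell]\times[-2,\ell+2]$, with coordinates $(s,v)$, and rescale it to $Z$ at the end. Each of $\varphi^+$ and $\varphi^-$ has one narrow valley. The valleys coincide up to a random fork, and $\varphi^0$ contains both branches.

**Construction.** Let $\psi(d)=(1-d^2)_+^3$. Fix a smooth $e\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}e(s-l)=1$. Fix a smooth nondecreasing ω that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

Choose $l_0$ uniformly from $\{2,\dots,\ell-1\}$. For $l=2,\dots,\ell$, choose $\lambda_l^+$ and $\lambda_l^-$ uniformly from $\{1,\dots,\ell\}$. All choices are independent, except that $\lambda_l^+=\lambda_l^-$ for $l\le l_0$. Define

$$
\gamma^\pm(s)=\sum_{l=2}^{\ell}\lambda_l^\pm e(s-l),\qquad a^+(s)=2s,\qquad a^-(s)=2s+\omega(s-\ell),
$$

$$
W^\pm=a^\pm(s)\,\psi(v-\gamma^\pm(s)),\qquad \beta=\frac{(1-s)_+^3\,v^2}{12(\ell+2)^2},\qquad \varphi^\pm=s+\ell+\tfrac14+\beta-W^\pm .
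$$

We have $W^+=W^-$ for $s\le l_0$, and $\omega(s-l_0)=1$ for $s\ge l_0$. We may therefore set

$$
\varphi^0=\varphi^--\omega(s-l_0)W^+=\varphi^+-\omega(s-l_0)W^- . \tag{11}
$$

**Properties (a) and (b).** The curves $\gamma^\pm$ take values in $[0,\ell]$, and their first two derivatives are $O(\ell)$. On the rectangle, the three functions are at most $2\ell+1$ and have values $O(\ell)$, gradients $O(\ell^2)$ and Hessians $O(\ell^3)$. Rescaling gives (a). Also $\varphi^+\ge s+\ell+\frac14-2s>0$, which gives (b).

**Property (c).** Omit the superscript $-$. Rescaling multiplies each partial derivative by at least ℓ. It thus suffices to consider a point of the rectangle at which the distance from $-\nabla\varphi$ to the normal cone is at most $\eta=c_1\ell^{-2}$. We take $c_1$ sufficiently small throughout.

Suppose first that $s\le1$. Then $\gamma=0$, and

$$
\partial_s\varphi=1+\partial_s\beta-2\psi(v),\qquad \partial_v\varphi=\partial_v\beta-2s\psi'(v),\qquad -\tfrac14\le\partial_s\beta\le0 .
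$$

Both terms of $\partial_v\varphi$ vanish or have the sign of $v$. Hence $|\partial_v\varphi|\le\eta$, also on the boundary, and each term is at most η in absolute value. Since $s<\ell$, we have $\partial_s\varphi\ge-\eta$. This gives $\psi(v)\le3/4$, so $|v|$ is bounded away from zero.

If $s\le1/2$, then $|\partial_v\beta|>\eta$, a contradiction. If $1/2<s\le1$, then also $\partial_s\varphi\le\eta$, so $\psi(v)\in[\frac14,\frac34]$. Then $|2s\psi'(v)|>\eta$, again a contradiction.

Therefore $s>1$. With $d=v-\gamma(s)$,

$$
\partial_v\varphi=-a\psi'(d),\qquad \partial_s\varphi=1-a'\psi(d)-\gamma'\,\partial_v\varphi ,
$$

where $a\ge2$ and $2\le a'=O(1)$. Since $s>0$, we have $\partial_s\varphi\le\eta$. This excludes $|d|\ge1$, where $\partial_s\varphi=1$. So $v$ is interior, $|\partial_v\varphi|\le\eta$, and $|\gamma'\partial_v\varphi|=O(c_1)$. It follows that $a'\psi(d)\ge1/2$, so $\psi(d)$ is bounded away from zero.

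From $|\psi'(d)|=6|d|\psi(d)^{2/3}$ we now get $|d|=O(\eta)$. Hence

$$
\psi(d)\ge1-3d^2\ge1-\frac1{4\ell+2}.
$$

Then $\partial_s\varphi<-\eta$, which forces $s=\ell$. At such a point,

$$
\varphi=2\ell+\tfrac14-(2\ell+1)\psi(d)\le-\tfrac14 .
$$

**Property (d).** Condition on the sequence $\lambda^-$, which determines $\varphi^-$ and is independent of $l_0$. By (11), $\varphi^0$ and $\varphi^-$ agree to second order at $(s,v)$ unless $s>l_0-1$ and $|v-\gamma^+(s)|<1$.

The event $|s-l_0|<1$ has probability at most $2/(\ell-2)\le4/\ell$. If $l_0\le s-1$, choose $l$ with $e(s-l)\ge1/2$. Then $l_0<l\le\ell$, so $\lambda_l^+$ is uniform given all the other variables. At most four of its ℓ values give $|v-\gamma^+(s)|<1$. The total probability is at most $8/\ell$. The argument for the other sign is the same. □
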